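# Model Selection for Misspecified Linear Bandits by Tolerant Feasibility Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given several linear models for the rewards of a stochastic bandit, none of which need be correct, one would like to match the model with the best trade-off between its dimension $d_m$ and its unknown approximation error $\varepsilon_m$. Existing guarantees for this problem pay the square of the dimension. We show that for any fixed action set and any bounded mean reward, one algorithm attains regret $\widetilde O(\min_m\{d_m\sqrt T+\varepsilon_m\sqrt{d_m}\,T\})$ over nested models. Both terms are necessary even if the best model is known. The algorithm asks whether some action has a residual above a level $\Gamma$, which is a feasibility test, while tolerating residuals below a smaller level $\tau$. We construct such a test with sample cost $\widetilde O(d^2\tau/\Gamma^3)$ for $\tau\gtrsim\Gamma/\sqrt d$, by showing that a fraction of the samples needed to solve a linear bandit buys the same fraction of its optimal value. A minimax lower bound shows that this cost is optimal up to logarithmic factors.

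## 1 Introduction

A linear model of rewards is usually an approximation. Adding features improves the approximation, but makes it more expensive to learn. In supervised learning this tension is resolved by oracle inequalities, which show that one procedure can match the best model in a list without assuming that any of them is correct.

For bandits, the cost of using a single model is well understood. If it has dimension $d$ and uniform approximation error $\varepsilon$, then the minimax regret over general action sets is $d\sqrt T+\varepsilon\sqrt d\,T$, up to logarithms (Lattimore et al., 2020). The cost of choosing among models is less clear. When both the dimension and the error are unknown, the best bound we know of is $\widetilde O(d^2\sqrt T+\varepsilon\sqrt d\,T)$, due to Pacchiano et al. (2020a). Since the best dimension grows with $T$, the extra factor of $d$ worsens the exponent of $T$.

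Concretely, we ask if one algorithm can guarantee
$$\mathbb E[R_T]=\widetilde O\Big(\min_m\big\{d_m\sqrt T+\varepsilon_m\sqrt{d_m}\,T\big\}\Big)\tag{1}$$
for *every* bounded mean reward. We show that it can.

We cast the check of a model as a feasibility problem in the sense of Gangrade et al. (2024). They decide whether a linear function exceeds a threshold without identifying its maximiser: a low-regret learner selects the actions, and the accumulated score is compared with a noise boundary. At signal level $\Gamma$ this takes $\widetilde O(d^2/\Gamma^2)$ samples. We ask the same question of the residual of a fitted model, and our test resembles theirs in that a learner proposes actions. An adequate model has residuals below some $\tau\ll\Gamma$, so to refute a model the learner need only earn slightly more than $\tau$. This turns out to be much cheaper than attaining low regret.

**Our contributions** are as follows. We

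- Show that in any $d$-dimensional linear bandit, $n$ samples suffice to earn roughly a fraction $n\Gamma^2/d^2$ of the largest absolute reward $\Gamma$. This gives a tolerant feasibility test of cost $\widetilde O(d^2\tau/\Gamma^3)$.
- Use this test to prove the oracle inequality (1) for nested models, and for $M$ arbitrary models with an extra factor of $M^2$.
- Prove a matching lower bound for tolerant testing. The cost jumps from $d/\Gamma^2$ to $d^{3/2}/\Gamma^2$ as $\tau$ crosses $\Gamma/\sqrt d$, and then grows linearly in $\tau$.

The results are statistical. The algorithm is not computationally efficient, and we have not optimised the logarithmic factors.

### 1.1 Related Work

**Model selection.** Foster et al. (2019) select among nested linear contextual models by testing, under eigenvalue conditions. Corralling (Agarwal et al., 2017; Pacchiano et al., 2020a) and regret balancing (Pacchiano et al., 2020b) need no such conditions, and give $\widetilde O(d^2\sqrt T)$ for large action sets. Zhu and Nowak (2022) show that regret $B$ in a small model forces regret $\Omega(dT/B)$ in a model of dimension $d$. This rules out adaptation to the finite-armed rate $\sqrt{dT}$, but leaves room for (1). The closest positive result is that of Cutkosky et al. (2022). On the Euclidean ball with exactly linear rewards, they test a hinted action cheaply enough to use the hint at no cost in the regret rate.

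**Misspecification.** Ghosh et al. (2017) test linearity before choosing between a linear and an unstructured algorithm. For a single model, Lattimore et al. (2020) and Foster et al. (2020) attain the rate in (1) without knowing $\varepsilon$. Our outer loop is the phased elimination method of the former.

**Testing and value estimation.** Gangrade et al. (2024) also prove a lower bound of $\Omega(d/\Gamma^2)$ for feasibility testing. On the ball, the optimal value can be estimated at this cost (Maiti et al., 2026). The preprint arXiv:2612.11476 studies how value estimation depends on the action set and on adaptivity. These works assume linear rewards, whereas our null hypothesis contains every function bounded by $\tau$. Tolerant testing as a general notion is due to Parnas et al. (2006).

**Techniques.** We isolate the linear term of a Fourier expansion as in proofs of the $K$-convexity inequality (Pisier, 1989). Our Cauchy–Schwarz step is a relative of the information ratio bound of Russo and Van Roy (2016). Replicating actions at all scales goes back to Levin (1987). The lower bound uses a form of soft covering (Wyner, 1975).

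## 2 Definitions and Problem Statement

*Notation.* For a distribution $\nu$ and a function $h$, we write $\nu(h)$ for the mean of $h$ under $\nu$. For a subspace $U$ of functions, $\operatorname{dist}(f,U):=\min_{h\in U}\|f-h\|_\infty$. The symbols $c,C,C_0,\dots$ denote positive absolute constants, and $\widetilde O$ hides polylogarithmic factors.

**Setting.** An instance consists of a finite action set $\mathcal X$ and an unknown mean reward $f:\mathcal X\to[-1,1]$. None of our bounds depend on $|\mathcal X|$. The learner knows the horizon $T\ge2$ and the *models* $F_1,\dots,F_M$, which are linear subspaces of $\mathbb R^{\mathcal X}$ of dimensions $d_m\ge1$. We set
$$\varepsilon_m:=\operatorname{dist}(f,F_m),\qquad \eta_*:=\min_m\big\{d_m/\sqrt T+\varepsilon_m\sqrt{d_m}\big\}.$$

**Feedback and regret.** In round $t$ the learner plays $a_t\in\mathcal X$. It observes a fresh draw $y_t$ from a $1$-subGaussian law that depends only on $a_t$ and has mean $f(a_t)$. The regret is $R_T:=\sum_{t\le T}(\max f-f(a_t))$. Thus (1) asks for regret $\widetilde O(\eta_*T)$.

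**Binary rewards.** Until §4, we describe all procedures for rewards in $\{-1,1\}$. Clipping and rounding reduce the general case to this one at a cost of $O(\sqrt{\log T})$. This is shown in §A, which also treats infinite action sets.

## 3 Model Selection Based on Tolerant Tests

We first give a heuristic calculation of how cheap the test must be. We then construct the test and use it to select models.

### 3.1 Motivation

Suppose that we trust a small model, hope for regret $\eta T$, and eliminate actions in phases. When the surviving actions are $O(\Gamma)$-optimal, a phase may last $\eta T/\Gamma$ rounds. Before eliminating more actions, we must check that the residual $g$ of our model is below $\Gamma$ on all survivors. In other words, the constraint $|g(x)|\ge\Gamma$ should be infeasible.

If a larger model of dimension $d$ is accurate, then $g$ is nearly linear, and a test based on a low-regret learner costs $d^2/\Gamma^2$ samples. This is affordable only while $\Gamma\ge d^2/(\eta T)$. For $\eta=T^{-1/2}$, the errors that go undetected then cost $d^2\sqrt T$.

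To prove (1) we must keep testing down to $\Gamma=d/\sqrt T$, where the budget is
$$\eta T/\Gamma=d^2\eta/\Gamma^3.$$
Moreover, an adequate small model can have residuals of size $\tau\approx\eta$, and these must not trigger a rejection. We therefore need a learner that uses a fraction $\tau/\Gamma$ of the usual $d^2/\Gamma^2$ samples, and earns a fraction $\tau/\Gamma$ of the maximum.

### 3.2 Background on Optimal Designs, and on Reverse Hypercontractivity

**Definition 1.** A distribution $\pi$ on $\mathcal X$ *covers* a subspace $U$ at level $D\ge1$ if $\|h\|_\infty^2\le D\,\pi(h^2)$ for all $h\in U$.

By the theorem of Kiefer and Wolfowitz (1960), every subspace of dimension at most $d$ is covered at level $d$ by some distribution. If $\pi$ covers $U$, let $\Pi_U$ be the $L^2(\pi)$ projection onto $U$, and let the vector $u(x)$ list an orthonormal basis of $U$. Then $\|u(x)\|^2\le D$. Given $n$ plays drawn independently from $\pi$, we estimate $\Pi_Uf$ by
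$$\hat f_U(x):=\Big\langle u(x),\frac1n\sum_{t\le n}u(a_t)y_t\Big\rangle .$$
The following standard facts are checked in §A.

**Lemma 2.** *If $\pi$ covers $U$ at level $D$, then*

1. $\|f-\Pi_Uf\|_\infty\le(1+\sqrt D)\operatorname{dist}(f,U)$.
2. *For each $x$ and $\tau\in(0,1]$, $\ \mathbb P(|\hat f_U(x)-\Pi_Uf(x)|>\tau)\le2e^{-n\tau^2/(4D)}$.*
3. *With probability at least $1-\delta$, $\ \|\hat f_U-\Pi_Uf\|_\infty\le Dn^{-1/2}\big(1+\sqrt{2\log(1/\delta)}\big)$.*

We also use the following theorem of Mossel et al. (2013).

**Lemma 3.** *On a finite probability space, let $\mathsf N h:=\beta h+(1-\beta)\mathbb Eh$. If $q<p<1$ and $0<\beta\le(1-p)/(1-q)$, then every nonnegative $\Phi$ on the $n$-fold product space satisfies $\|\mathsf N^{\otimes n}\Phi\|_q\ge\|\Phi\|_p$.*

### 3.3 The Tolerant Residual Test

Let $F$ be the model under test, and let $G$ be a competing model. Suppose that $\pi$ covers $F$, $G$ and $H:=F+G$ at levels $D_F$, $D_G$ and $D$ respectively, where $D_F,D_G\le D$. The *residual* is $g:=f-\Pi_Ff$. For $\Gamma\in(0,1]$, define
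$$\mathcal C(\Gamma):=\Big\{f\in[-1,1]^{\mathcal X}:\ \|g\|_\infty\ge\Gamma,\ \operatorname{dist}(f,H)\le\frac{\Gamma}{100\sqrt D}\Big\}.$$

#### 3.3.1 Earning a Share of the Maximum

The next result, shown in §B.1, takes the place of a regret bound in our test.

**Lemma 4.** *Let $J:=\lceil\log_2(100D/\Gamma)\rceil$. There is a map from samples $Z$ of $n$ plays from $\pi$ to distributions $\nu_Z$ on $\mathcal X$ such that, for all $f\in\mathcal C(\Gamma)$,*
$$\mathbb E[\nu_Z(|g|)]\ge\min\Big\{\frac{\Gamma}{100},\ \frac{n\Gamma^3}{4000JD^2}-\frac{\Gamma}{50\sqrt D}\Big\}.$$

The proof fixes a prior, and compares the real experiment with a fictitious one that leaks information about the maximiser of $|g|$. If either experiment explains a constant part of the maximum, then a learner can earn $\Omega(\Gamma)$. Otherwise both keep substantial posterior variance. We then drive the fictitious experiment with a noisy copy of the real innovations. This earns about $\Gamma^3/D^2$ per sample to first order in the correlation, and at some correlation the higher-order terms fail to cancel this gain.

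A guarantee in expectation is not enough for a test, since the gain might come from rare samples. In §B.2 we use Lemma 3 to remove this possibility.

**Lemma 5.** *Let $L\ge C_0\log(2D/\Gamma)$ be an integer. Using $Ln$ plays from $\pi$, one can produce a distribution $\nu_{\rm w}$ with the following property. If $f\in\mathcal C(\Gamma)$ and $n\Gamma^3/D^2\ge L^4\Gamma/\sqrt D$, then with probability at least $1-e^{-L/8}$,*
$$\nu_{\rm w}(|g|)\ge\frac1{2200}\min\Big\{\Gamma,\frac{n\Gamma^3}{L^3D^2}\Big\}.$$

#### 3.3.2 Reliability and Sample Cost

The test draws actions from the learner, accumulates their residual scores, and rejects when a score crosses its boundary.

> **Algorithm 1: Tolerant Residual Test (TRT)**
>
> **Input:** $F,G,\pi$, their levels, and $\Gamma,\tau,n,L$.
>
> 1. Using $n$ plays from $\pi$, find $\hat x\in\arg\max|\hat f_G-\hat f_F|$.
> 2. Obtain $\nu_{\rm w}$ from Lemma 5. Let $\nu$ be the uniform mixture of $\pi$, $\nu_{\rm w}$ and the point mass at $\hat x$.
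> 3. Recompute $\hat f_F$ from $n$ fresh plays from $\pi$.
> 4. For each $j\ge0$ with $w_j:=2^{j+3}\tau\le2\sqrt{D_F}$, draw $4^jL$ actions from $\nu$. Play each drawn action $x$ exactly $r_j:=\lceil L/w_j^2\rceil$ times, and form $\mathscr T:=\sum(y_t-\hat f_F(x))$ over these plays.
> 5. **Reject** if some drawn action has $|\mathscr T|>r_jw_j/2$.

**Theorem 6.** *Let $\delta\in(0,1)$, and let $L\ge C_0\log(2nD/(\tau\delta))$ be an integer. Suppose that $\sqrt{LD_F/n}\le\tau\le\Gamma/L$. Then TRT makes at most $L^2n$ plays. If $\|g\|_\infty\le\tau$, it rejects with probability at most $\delta$. If $\|g\|_\infty\ge\Gamma$, it rejects with probability at least $1-\delta$ under either of the conditions*

$$\text{(i)}\quad \operatorname{dist}(f,G)\le\frac{\Gamma}{100\sqrt D}\ \text{ and }\ \tau\le L^{-5}\Big(\frac{\Gamma}{\sqrt D}+\frac{n\Gamma^3}{D^2}\Big),$$

$$\text{(ii)}\quad \operatorname{dist}(f,G)\le\frac{\Gamma}{100\sqrt{D_G}}\ \text{ and }\ n\ge\frac{LD^2}{\Gamma^2}.$$

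The proof is in §C. The case $F=\{0\}$ gives a tolerant feasibility test.

**Corollary 7.** *Let $G$ have dimension $d$. Consider testing $\|f\|_\infty\le\tau$ against $\{f\in G,\ \|f\|_\infty\ge\Gamma\}$ with error probability $\delta$. For some $\kappa$ polylogarithmic in $d/(\Gamma\delta)$, it suffices to use*

- *$\widetilde O(d/\Gamma^2)$ plays if $\tau\le\Gamma/(\kappa\sqrt d)$;*
- *$\widetilde O(d^2\tau/\Gamma^3)$ plays if $\Gamma/(\kappa\sqrt d)\le\tau\le\Gamma/\kappa$.*

### 3.4 Tested Elimination, and the Oracle Inequality

A *guess* is a pair $(m,\eta)$ with $\eta\in\{2^j/\sqrt T:j\ge0\}$ and $d_m\le\eta\sqrt T$. It is *correct* if $\varepsilon_m\sqrt{d_m}\le\eta$. Our algorithm follows a guess until a test refutes it. Models with $d_m>\sqrt T$ are discarded at the start, since their terms in (1) exceed $T$.

> **Algorithm 2: Tested Elimination**
>
> Set $L:=\lceil C_1\log(2MT)\rceil$ and $\Lambda:=M^2L^{12}$. Take the guesses $(m,\eta)$ in order of increasing $\eta$, stopping at round $T$.
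>
> 1. Set $\mathcal A\gets\mathcal X$ and $\Gamma\gets1$.
> 2. While $\Gamma\ge\Lambda\eta$, run the following phase, with all functions restricted to $\mathcal A$.
>    - Let $\pi$ be the average of the $2M$ Kiefer–Wolfowitz designs for the spaces $F_k$ and $F_m+F_k$, $k\le M$.
>    - Set $n:=\lceil\eta T/\Gamma\rceil$ and $\tau:=\max\{3\sqrt M\eta,\ (2LM\Gamma/\sqrt T)^{1/2}\}$.
>    - For each $k$, run TRT with $F=F_m$, $G=F_k$, $D_F=2Md_m$, $D_G=2Md_k$ and $D=D_F+D_G$. If it rejects, move to the next guess.
>    - Compute $\hat f_{F_m}$ from $n$ fresh plays from $\pi$. Keep the actions whose estimate is within $4\Gamma$ of the largest, and halve $\Gamma$.
> 3. Play any action of $\mathcal A$ in all remaining rounds.

Our main result is shown in §D.

**Theorem 8.** *For every $f:\mathcal X\to[-1,1]$ and $1$-subGaussian noise, Algorithm 2, run on the rounded rewards, satisfies*
$$\mathbb E[R_T]\le CM^2\log^{13}(2MT)\,\min_m\big\{d_m\sqrt T+\varepsilon_m\sqrt{d_m}\,T\big\}.$$

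**Implications.** Suppose that the models are nested. For each $j$ with $2^j\le2\sqrt T$, keep only the largest model of dimension at most $2^j$. This leaves $O(\log T)$ models, and at most doubles the minimum whenever it is below $T$. Hence (1) holds for any number of nested models.

For example, suppose that the first $d$ features approximate $f$ to within $d^{-\beta}$, for an unknown $\beta>1/2$. Theorem 8 gives regret $\widetilde O(T^{1/2+1/(2\beta+1)})$, the rate of the single-model bound tuned with knowledge of $\beta$. Optimising $d^2\sqrt T+\varepsilon\sqrt d\,T$ instead gives $T^{1/2+2/(2\beta+3)}$. At $\beta=3/2$ these rates are $T^{3/4}$ and $T^{5/6}$.

## 4 Minimax Lower Bounds

Both terms of (1) are needed even for one known model. Whenever these quantities are at most $T$, there are action sets that force regret $\Omega(d\sqrt T)$ (Dani et al., 2008) and $\Omega(\varepsilon T\sqrt{d/\log T})$ (Lattimore et al., 2020).

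The testing costs in Corollary 7 are also optimal. For the first regime, take $d$ actions and standard Gaussian noise. Under $f=0$, some action is played at most $n/d$ times on average. Raising its mean to $\Gamma$ gives a KL divergence of at most $n\Gamma^2/(2d)$, so $n=\Omega(d/\Gamma^2)$. The second regime is covered by the following result, shown in §E.

**Theorem 9.** *Let $\Gamma\in(0,1/4]$ and $C\sqrt{\log(d/\Gamma)/d}\le\tau/\Gamma<1$. There are a finite $\mathcal X$ and a subspace $G$ of dimension at most $d$ for which the following holds under standard Gaussian noise. Every adaptive test of $\|f\|_\infty\le\tau$ against $\{f\in G,\ \Gamma\le\|f\|_\infty\le1\}$ with error probabilities at most $1/3$ requires at least $cd^2\tau/\Gamma^3$ plays.*

The action set is a cloud of exponentially many Gaussian vectors, and the reward is aligned with one of them. A learner with too few samples never plays an action of absolute value above $\tau$. It therefore cannot distinguish the reward from its clipped version.

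In particular, tests of cost $\widetilde O(d/\Gamma^2)$ cannot tolerate errors much above $\Gamma/\sqrt d$. Beyond this point, the optimal cost equals the budget found in §3.1 up to logarithms.

## 5 Discussion

For a fixed action set, bandit feedback permits an oracle inequality at the minimax rate of the best linear model, with no realisability assumption. The proof rests on tolerant feasibility testing, whose cost we have determined up to logarithms when $\tau$ is separated by polylogarithmic factors from $\Gamma/\sqrt d$ and from $\Gamma$.

Several questions remain. The learner of Lemma 4 comes from a minimax theorem, and an efficient substitute is needed for a practical method. The dependence on $M$ for unrelated models is probably not optimal. Finally, our test repeats actions, and we do not treat action sets that change over time.

## A Reductions and Basic Tools

**Binary rewards.** Let $B:=1+\sqrt{2\log(2T)}$. Clip each reward to $[-B,B]$, and replace it by a random sign whose mean is the clipped value divided by $B$. Let $f^\circ$ be the new mean reward. The subGaussian tail gives
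$$\|Bf^\circ-f\|_\infty\le\int_{B-1}^\infty2e^{-s^2/2}\,ds\le1/T.$$
Thus $\operatorname{dist}(f^\circ,F_m)\le(\varepsilon_m+1/T)/B$. The regret for $f$ is at most $2$ plus $B$ times the regret for $f^\circ$.

**Infinite action sets.** Suppose that the models consist of bounded functions. By compactness, there is a finite set of actions on which every $h\in\bigcup_mF_m$ with $\|h\|_\infty\le2$ comes within $1/T$ of its supremum. Restricting to this set adds at most $2T\min_m\varepsilon_m+1$ to the regret.

*Proof of Lemma 2.* Write $f=h+r$ with $h\in U$. Then $f-\Pi_Uf=r-\Pi_Ur$, and $\|\Pi_Ur\|_\infty\le\sqrt D\|r\|_\infty$. This gives the first claim.

The variables $\langle u(x),u(a_t)\rangle y_t$ have absolute value and variance at most $D$. Bernstein's inequality gives the second claim.

Finally, the Euclidean error of $n^{-1}\sum u(a_t)y_t$ has mean at most $\sqrt{D/n}$, and changes by at most $2\sqrt D/n$ when one sample changes. McDiarmid's inequality and $\|u(x)\|\le\sqrt D$ give the third claim. ∎

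## B Analysis of the Learner

### B.1 Proof of Lemma 4

**Notation.** Put $\varepsilon:=\Gamma/(100\sqrt D)$. Let $u$ list an orthonormal basis of $H$. Then $\|u(x)\|^2\le D$ and $\dim H=\pi(\|u\|^2)\le D$. Let $Q$ be the matrix, in this basis, of the orthogonal projection $\Pi_H-\Pi_F$. Let $K:=\operatorname{conv}\{\pm u(x):x\in\mathcal X\}$.

For $f\in\mathcal C(\Gamma)$, write $f=h+r$ with $h\in H$ and $\|r\|_\infty\le\varepsilon$. Set $\theta:=Q\pi(uf)$ and $e:=\pi(ur)$, so that $\|\theta\|\le1$ and $\|e\|\le\varepsilon$. Since $f-\Pi_Hf=r-\Pi_Hr$,
$$g=\langle\theta-e,u\rangle+r,\qquad\|g-\langle\theta,u\rangle\|_\infty\le\varepsilon(1+\sqrt D)\le\Gamma/50.\tag{2}$$
Hence we can fix $z=z(f)\in K$ with $\langle\theta,z\rangle\ge0.98\Gamma$.

**Reduction to a prior.** The maps $Z\mapsto\nu_Z$ form a finite-dimensional compact convex set, and the payoff $\mathbb E[\nu_Z(|g|)]$ is linear in the map. By the minimax theorem, it suffices to bound the best average payoff $V$ under an arbitrary finitely supported prior on $\mathcal C(\Gamma)$. Fix such a prior, and include it in all expectations below. We may assume that $V\le\Gamma/100$.

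Every point of $K$ is a mixture of signed actions. So by (2), any possibly randomised $K$-valued function $\hat z$ of the sample satisfies
$$|\mathbb E\langle\theta-e,\hat z\rangle|\le V+\varepsilon,\qquad\mathbb E\langle\theta,\hat z\rangle\le V+\Gamma/50\le0.03\Gamma.\tag{3}$$

**The fictitious experiment.** Let $\lambda:=\Gamma/(100D)$ and $a:=(a_1,\dots,a_n)$. Given $(f,a)$, draw signs $y'_t$, independently of each other and of the real rewards, with means
$$\lambda\,z^\top(I+C_t)^{-1}Qu(a_t).$$
Here we recursively define
$$\bar z_t:=\mathbb E[z\mid a_{<t},y'_{<t}],\qquad C_t:=\mathbb E[(z-\bar z_t)(z-\bar z_t)^\top\mid a_{<t}].$$
The means have absolute value at most $\lambda D\le1$. We also set
$$P_t:=C_t(I+C_t)^{-1},\qquad\bar f_t:=\mathbb E[f\mid a_{<t},y_{<t}],\qquad\bar\theta_t:=Q\pi(u\bar f_t).$$
Note that $0\preceq P_t\preceq I$, that $P_t$ depends only on $a_{<t}$, and that $\bar\theta_t$ is the posterior mean of $\theta$.

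**Step 1: the fictitious experiment explains little.** We claim that $\mathbb E\langle\theta,\bar z_t\rangle\le0.05\Gamma$.

A sign with mean $s$ has KL divergence at most $s^2$ from a fair sign. Since $\pi(uu^\top)=I$, the mutual information satisfies
$$I(f;\bar z_t)\le I(f;a,y')\le n\lambda^2D.$$
Let $\mu$ be the law of $\bar z_t$. Take a fresh sample $(\tilde a_i,\tilde y_i)_{i\le n}$ from the same $f$, and form $\hat\theta:=n^{-1}\sum_iQu(\tilde a_i)\tilde y_i$. This is unbiased for $\theta$. Draw $\hat z$ with probabilities proportional to $\mu(w)e^{n\lambda\langle\hat\theta,w\rangle}$, and let $\Psi$ be the logarithm of the normalising constant.

Apply the Gibbs variational principle to the law of $\bar z_t$ given $f$. This gives
$$\mathbb E\Psi\ge n\lambda\,\mathbb E\langle\theta,\bar z_t\rangle-n\lambda^2D.$$
The principle holds with equality for the conditional law of $\hat z$. Splitting $\hat\theta=\theta+(\hat\theta-\theta)$ in this equality and applying the principle again gives
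$$\mathbb E\Psi\le n\lambda\,\mathbb E\langle\theta,\hat z\rangle+\mathbb E\log\sum_w\mu(w)e^{n\lambda\langle\hat\theta-\theta,w\rangle}.$$
Given $f$, the exponent is a sum of $n$ independent centred terms. Each has absolute value at most $2\lambda D\le1$ and variance at most $\lambda^2D$. Since $e^s\le1+s+s^2$ for $|s|\le1$, Jensen's inequality bounds the last term by $n\lambda^2D$. Using (3),
$$\mathbb E\langle\theta,\bar z_t\rangle\le0.03\Gamma+2\lambda D=0.05\Gamma.$$

**Step 2: substantial variance remains.** Applying (3) to a maximiser of $\langle\bar\theta_t,\cdot\rangle$ gives $\mathbb E\max_{w\in K}\langle\bar\theta_t,w\rangle\le0.03\Gamma$. Since $z$ and $-\bar z_t$ lie in $K$,
$$\mathbb E\langle\theta-\bar\theta_t,z-\bar z_t\rangle\ge(0.98-0.05-0.06)\Gamma=0.87\Gamma.$$
Define $A_t:=\mathbb E[(\theta-\bar\theta_t)^\top P_t(\theta-\bar\theta_t)]$. Almost surely, $z-\bar z_t$ lies in the range of $C_t$, which is also the range of $P_t$. Writing $P_t^+$ for the pseudoinverse,
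$$\mathbb E[(z-\bar z_t)^\top P_t^+(z-\bar z_t)]=\mathbb E\operatorname{tr}(P_t^+C_t)\le\mathbb E\operatorname{tr}(I+C_t)\le2D.$$
The Cauchy–Schwarz inequality now yields
$$A_t\ge\frac{(0.87\Gamma)^2}{2D}\ge\frac{\Gamma^2}{4D}=(50\varepsilon)^2.\tag{4}$$

**Step 3: coupling the experiments.** Given everything above, draw independent signs $b_t$ and $b'_t$ with respective means
$$\tfrac12\big(y_t-\bar f_t(a_t)\big)\qquad\text{and}\qquad\tfrac12\big(y'_t-\mathbb E[y'_t\mid a_{\le t},y'_{<t}]\big).$$
We have $\mathbb E[b_t\mid a,y_{<t},b_{<t}]=0$, so given $a$, the vector $b$ is uniform on $\{-1,1\}^n$. The same holds for $b'$. Define two functions on this cube by
$$\Theta_a(b):=\mathbb E[\theta-e\mid a,b],\qquad\Xi_a(b'):=\mathbb E[z\mid a,b']\in K.$$

For $\rho\in[-1,1]$, consider the following learner. It generates $b$ from its sample, flips each coordinate independently with probability $(1-\rho)/2$ to get $b''$, and outputs $\Xi_a(b'')$. In terms of Fourier–Walsh coefficients,
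$$\psi(\rho):=\mathbb E\langle\theta-e,\Xi_a(b'')\rangle=\sum_{j=0}^n\psi_j\rho^j,\qquad \psi_j:=\mathbb E\sum_{|S|=j}\langle\widehat\Theta_a(S),\widehat\Xi_a(S)\rangle.$$
By (3), $|\psi|\le V+\varepsilon$ on $[-1,1]$. By Cauchy–Schwarz and Parseval, $\sum_j|\psi_j|\le2\sqrt D$.

We now compute $\psi_1$. The definitions give
$$\widehat\Xi_a(\{t\})=\mathbb E[b'_tz\mid a]=\tfrac\lambda2P_tQu(a_t),\qquad\mathbb E[b_t\mid f,a,y_{<t}]=\tfrac12(f-\bar f_t)(a_t).$$
The action $a_t$ is independent of $(f,a_{<t},y_{<t})$, and $Q\pi(u(f-\bar f_t))=\theta-\bar\theta_t$. Therefore
$$\psi_1=\frac\lambda4\sum_{t\le n}\mathbb E\big[(\theta-e)^\top P_t(\theta-\bar\theta_t)\big]\ge\frac\lambda4\sum_{t\le n}\big(A_t-\varepsilon\sqrt{A_t}\big)\ge\frac{n\Gamma^3}{2000D^2}.$$
The first inequality uses $\mathbb E[\bar\theta_t^\top P_t(\theta-\bar\theta_t)]=0$ and $e^\top P_te\le\varepsilon^2$. The second uses (4).

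**Step 4: the linear term cannot be cancelled.** Let $q$ be the truncation of $\psi$ to degree $J$. On $[-\frac12,\frac12]$ we have $|\psi-q|\le2^{-J}\sqrt D\le\varepsilon$. Bernstein's inequality for polynomials of degree at most $J$ gives $|q'(0)|\le2J\max_{|\rho|\le1/2}|q(\rho)|$. Hence $\psi_1\le2J(V+2\varepsilon)$, which rearranges to the claim. ∎

### B.2 Proof of Lemma 5

Keep $\varepsilon=\Gamma/(100\sqrt D)$, and let $\alpha:=1/(8\log(200D/\Gamma))$. Write $\mathsf P_f$ for the law of one pair $(a,y)$ when the mean reward is $f$.

Given a sample $Z\sim\mathsf P_f^n$, form $Z'$ by independently keeping each pair with probability $\alpha$, and otherwise replacing it by a simulated draw from $\mathsf P_0$. Then $Z'\sim\mathsf P_{\alpha f}^n$. Apply the map of Lemma 4 for $\mathcal C(\alpha\Gamma)$, and form the distribution $\mathbb E[\nu_{Z'}\mid Z]$. This requires no knowledge of $f$. We let $\nu_{\rm w}$ be the average of $L$ independent copies of this distribution.

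For the analysis, put $\Phi(Z'):=\nu_{Z'}(|g|)$, which lies in $[0,2\sqrt D]$. Since $\alpha f\in\mathcal C(\alpha\Gamma)$ has residual $\alpha g$, Lemma 4 gives, for $C_0$ large enough,
$$\mathbb E\Phi\ge\min\Big\{\frac\Gamma{100},\frac{n\Gamma^3}{L^3D^2}-2\varepsilon\Big\}\ge\gamma:=\frac1{100}\min\Big\{\Gamma,\frac{n\Gamma^3}{L^3D^2}\Big\}\ge\varepsilon.$$
The last two inequalities use the assumption on $n$.

Let $\mathsf K$ be the Markov kernel that takes one pair of $Z$ to the corresponding pair of $Z'$. Since $\mathsf P_{\alpha f}\le(1+\alpha)\mathsf P_0$,
$$\mathsf K\ge(1-\alpha)\mathsf P_0\ge(1-2\alpha)\mathsf P_{\alpha f}.$$
Thus $\mathsf K=2\alpha\mathsf K'+(1-2\alpha)\mathsf P_{\alpha f}$ for a Markov kernel $\mathsf K'$, which also takes $\mathsf P_f$ to $\mathsf P_{\alpha f}$. Equivalently, $\mathsf K=\mathsf K'\mathsf N$, where $\mathsf N$ is the operator of Lemma 3 for the measure $\mathsf P_{\alpha f}$ and $\beta=2\alpha$.

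Apply Jensen's inequality, and then Lemma 3 with $q=-1$ and $p=1-4\alpha$. With norms taken under $\mathsf P_{\alpha f}^n$,
$$\mathbb E\Big[\frac1{\mathbb E[\Phi(Z')\mid Z]}\Big]\le\frac1{\|\mathsf N^{\otimes n}\Phi\|_{-1}}\le\frac1{\|\Phi\|_p}\le\frac1\gamma\Big(\frac{2\sqrt D}{\gamma}\Big)^{(1-p)/p}\le\frac{\mathrm e}\gamma.$$
The third inequality uses $\Phi^p\ge(2\sqrt D)^{p-1}\Phi$. The fourth uses $2\sqrt D/\gamma\le200D/\Gamma$ and $(1-p)/p\le8\alpha$.

By Markov's inequality, each copy gives $|g|$ a mean of at least $\gamma/(2\mathrm e)$ with probability at least $1/2$. By Hoeffding's inequality, at least a quarter of the copies do so, except with probability $e^{-L/8}$. In that case $\nu_{\rm w}(|g|)\ge\gamma/22$. ∎

## C Analysis of TRT

*Proof of Theorem 6.* Throughout, $C_0$ is taken large enough. Let $J_0\le\log_2(2\sqrt{D_F}/\tau)$ be the number of scales in line 4.

**Sample cost.** Since $\tau^2\ge LD_F/n$, every scale has $4^jL\le n$. It therefore uses at most $L^2/(64\tau^2)+n\le2Ln$ plays. The total is at most $(2+L+2LJ_0)n\le L^2n$.

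**Concentration.** The estimate in line 3 is independent of the drawn actions. By Lemma 2 and Hoeffding's inequality, an action $x$ drawn at scale $j$ satisfies
$$|\mathscr T/r_j-g(x)|\le\tau+w_j/4\le3w_j/8,\tag{5}$$
except with probability $4e^{-L/32}$. By a union bound, (5) holds for all drawn actions with probability at least $1-\delta/4$.

On this event, an action with $|g(x)|\le\tau\le w_j/8$ does not cause rejection, which proves the claim for $\|g\|_\infty\le\tau$. An action with $|g(x)|\ge w_j$ does cause rejection.

**A large second moment suffices.** Suppose that $\nu(g^2)\ge L\tau^2$. Since $\|g\|_\infty\le2\sqrt{D_F}$,
$$g^2\le w_0^2+\sum_j4w_j^2\,\mathbf 1\{|g|\ge w_j\}.$$
If $\nu\{|g|\ge w_j\}<4^{-j}$ at every scale, then $\nu(g^2)\le(64+256J_0)\tau^2<L\tau^2$, a contradiction. So at some scale this probability is at least $4^{-j}$. One of the $4^jL$ draws then has $|g|\ge w_j$, except with probability $e^{-L}$.

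It remains to show that, when $\|g\|_\infty\ge\Gamma$, we have $\nu(g^2)\ge L\tau^2$ with probability at least $1-\delta/2$.

**Condition (i).** Here $f\in\mathcal C(\Gamma)$. In the notation of §B.1, $\Pi_Hg=\langle\theta,u\rangle$, so
$$\pi(g^2)\ge\|\theta\|^2\ge(0.98\Gamma)^2/D.$$
If $n\Gamma^3/D^2<L^4\Gamma/\sqrt D$, then $\tau\le2\Gamma/(L\sqrt D)$, and $\nu(g^2)\ge\Gamma^2/(4D)\ge L\tau^2$.

Otherwise Lemma 5 applies, and $\tau\le2L^{-5}n\Gamma^3/D^2$. Both terms of the minimum in Lemma 5 are then at least $L\tau$. Except with probability $e^{-L/8}$, we get $\nu(g^2)\ge\frac13(L\tau/2200)^2\ge L\tau^2$.

**Condition (ii).** By Lemma 2, $\|f-\Pi_Gf\|_\infty\le\Gamma/50$. Also, with probability at least $1-\delta/2$, both estimates in line 1 are uniformly within $\Gamma/20$ of their means. Then $\hat f_G-\hat f_F$ is uniformly within $0.12\Gamma$ of $g$. Hence $|g(\hat x)|\ge\Gamma/2$, and $\nu(g^2)\ge\Gamma^2/12\ge L\tau^2$. ∎

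*Proof of Corollary 7.* Take $F=\{0\}$, $D_F=1$, $D=D_G=d$, and a Kiefer–Wolfowitz design for $G$. Let $L$ be a large multiple of $\log(2d/(\Gamma\delta))$, and let $\kappa=L^5$.

In the first regime, increase $\tau$ to $\Gamma/(\kappa\sqrt d)$ and take $n=\lceil L/\tau^2\rceil$. In the second, take $n=\lceil L/\tau^2+L^5d^2\tau/\Gamma^3\rceil$. Condition (i) holds in both cases. For subGaussian rewards, first round as in §A with a polynomially small clipping bias, which changes only the logarithmic factors. ∎

## D Proof of the Oracle Inequality

*Proof of Theorem 8.* By §A, it suffices to prove regret $O(\Lambda\eta_*T)$ for binary rewards. We may assume that $\eta_*\le1$, since $R_T\le2T$. A model $k$ attaining $\eta_*$ is then not discarded.

**The tests are applicable.** Take $\delta=T^{-2}$. The mixture $\pi$ covers each space at the stated level. Every phase has $T^{-1/2}\le\eta\le\Gamma/\Lambda$ and $d_m\le\eta\sqrt T$. Hence
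$$\frac{LD_F}n\le\frac{2LM\Gamma}{\sqrt T}\le\tau^2,\qquad\tau\le\Gamma\max\Big\{\frac{3\sqrt M}\Lambda,\sqrt{\frac{2LM}\Lambda}\Big\}\le\frac\Gamma L.$$
Further, $n\le T$, $D\le4M\sqrt T$ and $\tau\ge T^{-1/2}$, so Theorem 6 applies for $C_1$ large enough. By Lemma 2, with probability at least $1-\delta$, the estimate used for elimination has uniform error at most
$$D_F\sqrt{L/n}\le2M\sqrt{L\eta\Gamma}\le\Gamma.$$

At most $T$ tests and elimination estimates begin by round $T$. For the analysis, run the last one to completion. Each obeys its guarantee with conditional probability at least $1-\delta$, so failures add at most $2T\cdot T\delta=2$ to the expected regret. Assume from now on that none fails.

**Correct guesses are not rejected.** Restricting to $\mathcal A$ does not increase any $\varepsilon_m$. For a correct guess, Lemma 2 therefore gives
$$\|g\|_\infty\le(1+\sqrt{2Md_m})\varepsilon_m\le3\sqrt M\eta\le\tau.$$
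Model $k$, paired with the smallest grid value that is at least $\eta_*$, is a correct guess. Thus every guess that is tried has $\eta\le2\eta_*$, and the values of $\eta$ over these guesses sum to at most $4M\eta_*$.

**Large residuals are detected under any guess.** Fix a guess that is tried, and let $\bar\eta:=\max(\eta,\eta_*)\le2\eta_*$. Consider a phase with $\Gamma\ge\Lambda\bar\eta$. We show that the test against model $k$ rejects if $\|g\|_\infty\ge\Gamma$.

Suppose first that $d_k\ge d_m$. Then $D\le4Md_k\le4M\Gamma\sqrt T/\Lambda$, and $\varepsilon_k\sqrt D\le2\sqrt M\eta_*\le\Gamma/100$. Moreover,
$$\frac\Gamma{\sqrt D}\ge\Big(\frac{\Lambda\Gamma}{4M\sqrt T}\Big)^{1/2}\ge L^5\Big(\frac{2LM\Gamma}{\sqrt T}\Big)^{1/2},\qquad\frac{n\Gamma^3}{D^2}\ge\frac{\eta\Lambda^2}{16M^2}\ge3L^5\sqrt M\eta.$$
So condition (i) holds.

Suppose instead that $d_k<d_m$. Then $D\le4M\eta\sqrt T$, so $n\Gamma^2/D^2\ge\Gamma/(16M^2\eta)\ge L$. Also $\varepsilon_k\sqrt{D_G}\le\sqrt{2M}\eta_*\le\Gamma/100$. So condition (ii) holds.

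**Summing the regret.** If such a phase ends without rejection, then $\|f-\hat f_{F_m}\|_\infty\le2\Gamma$ on $\mathcal A$. By induction, an optimal action survives, and every survivor has gap at most $8\Gamma$. Thus all gaps during a phase with $\Gamma\ge\Lambda\bar\eta$ are at most $16\Gamma$.

The phase lasts at most $(ML^2+1)n\le4ML^2\eta T/\Gamma$ rounds. Each guess has at most $L/64$ phases. These phases therefore contribute at most $ML^3\eta T$ for each guess.

In every other round of the guess, the active set consists of actions with gap at most $16\Lambda\bar\eta\le32\Lambda\eta_*$. Summing over guesses,
$$\mathbb E[R_T]\le4M^2L^3\eta_*T+32\Lambda\eta_*T+2=O(\Lambda\eta_*T).\qquad∎$$

## E Proof of the Lower Bound

*Proof of Theorem 9.* For a small constant $c_1$, set
$$k:=c_1d\tau/\Gamma,\qquad n:=\lfloor kd/(8\Gamma^2)\rfloor,\qquad s:=2\Gamma/d,\qquad N:=\lceil e^{200k}\rceil.$$
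We choose $C$ after $c_1$. The assumptions give $c_1C^2\log(d/\Gamma)\le k\le c_1d$, and $n\le(d/\Gamma)^2$. We show that $n$ plays do not suffice. We may assume that the test makes exactly $n$ plays.

### E.1 The Action Set

Let $\gamma:=\mathcal N(0,I_d)$. Draw $N$ points from $\gamma$, and let $\gamma_N$ be their empirical law. Let $\mathcal S$ be the family of subsets of $\mathbb R^d$ defined by at most $n+2$ simultaneous quadratic inequalities. Its VC dimension is $v=O(d^2n\log(n+2))$.

The relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, §5) state that, with probability at least $3/4$,
$$|\gamma_N(S)-\gamma(S)|\le\sqrt{\xi\gamma(S)}+\xi\quad\text{for all }S\in\mathcal S,\qquad\xi:=C_2v\log(N)/N.\tag{6}$$
Also, all points satisfy $d/2\le\|x\|^2\le2d$ with probability at least $1-2Ne^{-d/16}\ge3/4$. Fix a set $\mathcal X$ with both properties, and let $G$ consist of the linear functions on it. Note that $1\le N\xi\le(d/\Gamma)^{O(1)}$.

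### E.2 A Gaussian Reward Vector

First run the test on $f(x)=\langle sw,x\rangle$, where $w\sim\gamma$. After $t$ plays, the posterior of $sw$ is $\mathcal N(\mu_t,s^2(I-P_t))$, where
$$P_t:=I-\Big(I+s^2\sum_{i\le t}a_ia_i^\top\Big)^{-1}.$$
These matrices increase with $t$, and satisfy $0\preceq P_t\preceq I$ and $\operatorname{tr}P_n\le2s^2dn\le k$.

Let $b:=4\log N+2k$. For any fixed value of $P_n$,
$$\gamma\{x:x^\top P_nx>b\}\le e^{-b/4}\det(I-P_n/2)^{-1/2}\le e^{-b/4+k/2}=1/N.$$
By (6), at most $3N\xi$ actions satisfy $x^\top P_nx>b$.

Say that $x$ is *exposed* at the first round $t$ with $a_t=x$ or $x^\top P_tx>b$. This is determined before $y_t$ is seen. At most $N_0:=n+3N\xi$ actions are ever exposed.

For each $x$, the martingale $\langle\mu_t,x\rangle$ has conditionally Gaussian increments whose variances sum to $s^2x^\top P_tx$. Before exposure, this sum is at most $s^2b$. By the exponential maximal inequality and a union bound, with probability at least $0.98$,
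$$|\langle\mu_t,x\rangle|\le s\sqrt{2b\log(100N)}\quad\text{for all $x$, and all $t$ before the exposure of $x$}.$$

If $x$ is exposed at round $t$, then $\langle sw-\mu_{t-1},x\rangle$ is conditionally a centred Gaussian of variance at most $2ds^2$. So the expected number of exposed actions for which its absolute value exceeds $s\sqrt{4d\log(100N_0)}$ is at most $0.02$.

Every played action is exposed. Hence, with probability at least $0.96$,
$$\max_{t\le n}|f(a_t)|\le C_3s\big(k+\sqrt{d\log(d/\Gamma)}\big)\le\tau,\tag{7}$$
where the last inequality holds for small $c_1$ and large $C$.

### E.3 Aligning the Reward with an Action

Let $\omega$ denote the transcript, including the randomness of the test. Let $\ell_\omega(w)$ be the posterior density of $w$ with respect to $\gamma$. It is the exponential of a quadratic in $w$, and
$$\mathbb E\log\ell_\omega(w)=\tfrac12\mathbb E\log\det\Big(I+s^2\sum_{t\le n}a_ta_t^\top\Big)\le k/2.$$
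The negative part of $\log\ell_\omega(w)$ has mean at most $1$. Markov's inequality thus gives $\mathbb P(\ell_\omega(w)>e^{50k})\le0.02$. Define
$$B_\omega:=\{w:\ \ell_\omega(w)\le e^{50k},\ |\langle sw,a_t\rangle|\le\tau\text{ for all }t\le n\}.$$
Combining this with (7),
$$\mathbb P(w\in B_\omega)=\mathbb E_\omega\int_{B_\omega}\ell_\omega\,d\gamma\ge0.94.$$

Now draw $w$ from $\gamma_N$ instead. By Bayes' rule, $\ell_\omega(w)$ is the likelihood ratio of the transcript under $w$ to its law under the Gaussian prior. So the probability that $w\in B_\omega$ becomes $\mathbb E_\omega\int_{B_\omega}\ell_\omega\,d\gamma_N$, with the same outer expectation.

Each set $B_\omega\cap\{\ell_\omega>r\}$ belongs to $\mathcal S$. Integrating (6) over $r\in[0,e^{50k}]$ shows that the two probabilities differ by at most $e^{50k}(\sqrt\xi+\xi)\le0.04$.

Consequently, there is an $x_0\in\mathcal X$ such that, under $f=\langle sx_0,\cdot\rangle$, the test plays only actions with $|f|\le\tau$ with probability at least $0.9$. This $f$ lies in $G$, and satisfies $\Gamma\le\|f\|_\infty\le4\Gamma\le1$.

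Let $f_0$ be $f$ clipped to $[-\tau,\tau]$. Run the test on $f$ and on $f_0$ with the same noise and the same internal randomness. The two runs coincide with probability at least $0.9$. Their error probabilities therefore sum to at least $0.9$, and one of them exceeds $1/3$. ∎
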